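# Round Robin with Thresholds Minimizes Outage Time and Quality Loss for Identical Video Clients Sharing a Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point (AP) with an average power budget streams video to clients with finite buffers, and chooses the quality and power of each transmission. Singh and Kumar showed that threshold policies are optimal when all clients can be served in the same slot. We prove exact results when they cannot, for a cost that counts outage time and quality loss.

For any number of identical clients that share one Markov fading channel and start with empty buffers, round-robin service is optimal, with a transmission reliability that is nonincreasing in every buffer level. The monotonicity holds for arbitrary clients if the service order is prescribed. With a bounded number of client types and one extra packet of buffer per client, the optimal cost for the original buffers is matched by a policy computable in time polynomial in the number of clients and the buffer sizes.

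The threshold theorem of Singh and Kumar, which also penalizes the number of outage periods, follows as a corollary. Under contention, we show that this penalty can destroy the structure, and we bound its cost when clients may pause and have extra buffer.

## I. Introduction

A wireless AP can protect a video client from an outage by raising the transmission power or lowering the video quality. Singh and Kumar [1] posed this trade-off as a constrained Markov decision process (MDP). They showed that a price on energy separates it into single-client problems, each solved by a threshold policy.

The separation requires that average power be the only coupling between clients. It is lost when clients contend for a channel, since serving one client then excludes the others. The sequel [2] supplies the randomization needed to meet the power budget. For contention it proposes an index policy, for which only asymptotic optimality is claimed. Bura et al. [3] obtain thresholds after relaxing the per-slot constraint to a constraint in expectation. General results on weakly coupled MDPs, such as [4], give optimality gaps that vanish as the system grows.

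Exact results under contention are scarcer. Shuman, Liu and Wu [5] determine the optimal structure for two receivers with reliable transmissions and a peak power constraint. Ozfatura, Ercetin and Inaltekin [6] prove a deadline-based scheduler optimal for given playout curves and channel statistics.

This paper keeps the per-slot constraint and treats any finite number of clients. When the cost consists of outage time and quality loss, we prove the following.

1. Under any per-slot constraint, it is optimal to give the more reliable transmission to the emptier of two interchangeable clients (Theorem 1).
2. For arbitrary clients served on one channel in a prescribed order, the optimal action is monotone in all buffer levels at once (Theorem 2).
3. For identical clients with common fading on one channel, starting from empty buffers, round robin with such a rule is optimal among all policies (Theorem 3).
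4. These structures persist under the average power constraint, with at most one coin toss in the whole system (Theorem 4).
5. On a shared channel, one extra packet of buffer lets a single counter replace the buffer levels of a whole class of identical clients (Theorem 5).

Section VIII restores the penalty on outage periods. There we recover the threshold theorem of [1] and show that Theorems 1 and 3 can fail for every positive value of that penalty.

Several tools are borrowed. Exchange arguments for symmetric wireless queues appear in [7], [8]. Submodularity in cumulative event counts is due to Weber and Stidham [9] and Glasserman and Yao [10], building on Topkis [11]. Our handling of an empty buffer resembles Zipkin's handling of lost sales [12]. Comparing parallel servers with one fast server is classical [13].

## II. System Description

The clients are divided into *groups*, and contention occurs only within a group. We describe one group, with clients $1,\dots,N$.

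A packet of client $n$ holds $T_n\ge1$ slots of video, and its buffer holds $B_n\ge T_n$ slots. Let $l_n(t)\in\{0,\dots,B_n\}$ be the buffer level at the start of slot $t$. The client is in outage if $l_n(t)=0$. Playback leaves the level $x_n(t)=(l_n(t)-1)^+$, and
$$l_n(t+1)=x_n(t)+T_n\epsilon_n(t),$$
where $\epsilon_n(t)\in\{0,1\}$ indicates a delivery. A transmission is allowed only if the client has *room*, meaning $x_n(t)+T_n\le B_n$. In [1] other transmissions are permitted but lost, so idling is at least as good.

The fading state $c(t)$ of the group is an observed, uncontrolled, finite Markov chain with transition matrix $\Pi$. It may have a component for each client. Different groups have independent chains.

Client $n$ has a finite action set $U_n$, for example a set of quality–power pairs. Action $u$ has power $E_n(u)\ge0$, success probability $P_n(u,c)$ and expected quality penalty $A_n(u,c)\ge0$. All three vanish for the idle action $0\in U_n$. Given the past and the current actions, the deliveries and the next fading state are independent.

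For each $c$, fix a total order $\preceq$ on $U_n$ that starts with $0$ and along which $P_n(\cdot,c)$ is nondecreasing. Later actions are called *stronger*. We assume no convexity of the costs.

In every slot the action vector must lie in a set $\mathcal U\subseteq\prod_nU_n$ that contains the all-idle vector. This can express a peak power limit or a limited number of channels. The group *shares a channel* if $\mathcal U$ consists of all vectors with at most one non-idle entry. The model of [1] has one client in each group.

## III. Problem Formulation

A slot of outage costs $w_n>0$, and the start of an outage period costs $\lambda_{O,n}\ge0$. The buffers start empty, and the initial fading states are fixed. The Primal MDP is to minimize
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{s<t}\sum_n\Big[w_n1\{l_n(s)=0\}+A_n(u_n(s),c(s))+\lambda_{O,n}1\{l_n(s)=1,\ l_n(s+1)=0\}\Big]$$
subject to
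$$\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{s<t}\sum_nE_n(u_n(s))\le\bar E .$$
Here $\bar E\ge0$, and the sums run over the clients of all groups. Policies may be centralized, randomized and history dependent.

**Sections IV–VII assume $\lambda_{O,n}=0$ for all $n$.**

Two clients of a group are *alike* if they have the same $T,B,w,U,E,P,A$ and $\preceq$, and $\mathcal U$ is invariant under exchanging them. In particular, alike clients see the same fading.

## IV. The Dual MDP

Given a price $\lambda\ge0$, replace $A_n$ by $C_n=A_n+\lambda E_n$. Let $\Gamma_g(\lambda)$ be the least lower limit of the resulting average cost of group $g$, and put
$$D(\lambda)=\sum_g\Gamma_g(\lambda)-\lambda\bar E .$$

**Lemma 1.** *Every feasible policy for the Primal MDP costs at least $D(\lambda)$.*

*Proof.* Its cost plus $\lambda\bar E$ is at least the upper limit of the total priced average cost. This is at least the sum of the lower limits for the groups. Seen from group $g$, the policy is a randomized history-dependent policy, so the corresponding term is at least $\Gamma_g(\lambda)$. ∎

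We use two standard facts about finite MDPs [14], [15, Chs. 9–10]. First, a deterministic stationary policy that is $\beta$-discount optimal along a sequence $\beta\uparrow1$ is *Blackwell optimal*, that is, optimal for all $\beta$ near $1$. Second, from each initial state, the limiting average cost of such a policy is at most the lower limit of the average cost of any policy.

There are finitely many deterministic stationary policies. To obtain a Blackwell optimal policy with a given structure, it therefore suffices to find an optimal one with that structure for each $\beta\in(0,1)$.

## V. Single Group Problem

Fix a group, a price $\lambda$ and a discount factor $\beta$. The optimal discounted cost satisfies
$$V(l,c)=\sum_nw_n1\{l_n=0\}+\min_uQ\big((l-\mathbf 1)^+,c,u\big),\tag{1}$$
$$Q(x,c,u)=\sum_nC_n(u_n,c)+\beta\,\mathbb E\,\bar V\big((x_n+T_n\epsilon_n)_n,c\big).$$
The minimum is over allowed action vectors, and $\bar V(l,c)=\sum_{c'}\Pi(c,c')V(l,c')$.

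Value iteration from $V^0=0$ gives $V^s\to V$. We prove the next two lemmas for every $V^s$ by induction on $s$, and they then pass to the limit. Write $e_n$ for the $n$-th unit vector.

**Lemma 2.** *If $l_n<B_n$, then $V(l,c)\le V(l+e_n,c)+w_n$.*

*Proof.* An action that is optimal at $l+e_n$ is allowed at $l$. Use it in both states, with the same outcomes. If $l_n\ge1$, the current costs agree and the next states differ by $e_n$, so the difference is at most $\beta w_n$. If $l_n=0$, the current costs differ by $w_n$ and the next states agree. ∎

**Lemma 3.** *Take two alike clients with parameters $T,B,w$, and display only their levels. For integers $0\le a\le b$ and $m\ge0$ with $b+mT\le B$,*
$$V(b,\,a+mT)\le V(a,\,b+mT).\tag{2}$$

*Proof.* If $a=b$ there is nothing to prove, and if $m=0$ equality holds by symmetry. So let $a<b$ and $m\ge1$.

An action vector that is optimal in the right-hand state is allowed in the left-hand state. Indeed, there the first client has room because $b\le B-T$, and the second client has a lower level than on the right. Use this vector in both states with the same outcomes, and set
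$$a'=(a-1)^++\epsilon_1T,\qquad b'=b-1+\epsilon_1T,\qquad m'=m+\epsilon_2-\epsilon_1 .$$
Then $a'\le b'$ and $m'\ge0$. The right-hand state moves to $(a',b'+m'T)$. All other clients move identically in the two systems.

If $a\ge1$, the current costs agree and the left-hand state moves to $(b',a'+m'T)$. The induction hypothesis applies.

If $a=0$, the left-hand state pays $w$ less in the current slot and moves to $(b',a'+m'T-1)$. By Lemma 2 and the induction hypothesis,
$$V^s(b',a'+m'T-1)\le w+V^s(b',a'+m'T)\le w+V^s(a',b'+m'T).$$
Its discounted future excess is thus at most $\beta w$, which the current saving covers. ∎

**Theorem 1.** *Let $\lambda_{O,n}=0$. For every constraint set $\mathcal U$ and every price, the group has a Blackwell optimal policy such that, in every state and for all alike clients $i,j$,*
$$l_i<l_j\quad\Longrightarrow\quad u_i\succeq u_j .$$

*Proof.* Among the minimizers in (1), choose one that minimizes $\sum_nl_n\operatorname{rank}(u_n)$, where rank is position in the order $\preceq$. Suppose that $i,j$ are alike, $l_i<l_j$ and $u_i\prec u_j$.

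Then $u_j$ is not idle, so both clients have room and their actions may be exchanged. Let $p_i\le p_j$ be the success probabilities before the exchange. The exchange preserves the current cost, and also the probabilities that both or neither of the two clients receive a packet. Hence it changes $Q$ by
$$\beta(p_j-p_i)\,\mathbb E\big[\bar V(x_i+T,x_j)-\bar V(x_i,x_j+T)\big],$$
where the expectation is over the outcomes of the other clients. This is nonpositive, by symmetry and (2) with $m=1$.

The exchanged vector is therefore also a minimizer, and its rank sum is strictly smaller. This is a contradiction. ∎

## VI. Threshold Structure of the Optimal Policy for a Shared Channel

Theorem 1 compares clients within one state. We now compare different states, for a group that shares a channel.

We first let the clients be arbitrary and prescribe a *service order*. This is a periodic sequence $(\sigma(k))_{k\in\mathbb Z}$ of clients. After $k$ deliveries, the AP may only idle or transmit to $\sigma(k+1)$. The state consists of $l$, $c$ and the position of $k$ in the period.

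**Definition 1.** *A policy is of threshold type if, for each fading state and position, $l\le l'$ coordinatewise implies $u(l)\succeq u(l')$.*

The analysis uses cumulative coordinates. Define nondecreasing functions $r_n$ on $\mathbb Z$ by
$$r_n(0)=0,\qquad r_n(k)-r_n(k-1)=T_n1\{\sigma(k)=n\}.$$
Put $y_n=r_n(k)-l_n$, the amount of video that client $n$ has played. The point $z=(k,y)$ ranges over
$$\Lambda=\{(k,y)\in\mathbb Z^{1+N}:\ y_n\le r_n(k)\le y_n+B_n\text{ for all }n\}.$$
Because each $r_n$ is nondecreasing, $\Lambda$ is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$.

Playback is the map $\Phi:\Lambda\to\Lambda$ given by
$$\Phi(k,y)=(k,\tilde y),\qquad\tilde y_n=\min\{y_n+1,\ r_n(k)\},$$
and its outage cost is $O(z)=w\cdot(y+\mathbf 1-\tilde y)$. At a point $(k,y)$ reached after playback, a transmission is allowed exactly when $(k+1,y)\in\Lambda$. The Bellman equation becomes
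$$V(z,c)=O(z)+W(\Phi z,c),\qquad W(z,c)=\min_uQ(z,c,u),\tag{3}$$
$$Q((k,y),c,u)=C_{\sigma(k+1)}(u,c)+\beta\,\mathbb E\,\bar V((k+\epsilon,y),c),$$
where $\epsilon$ is Bernoulli with mean $P_{\sigma(k+1)}(u,c)$.

Let $\mathcal F$ be the set of functions $F:\Lambda\to\mathbb R$ such that

- (a) $F(z\wedge z')+F(z\vee z')\le F(z)+F(z')$ for all $z,z'\in\Lambda$;
- (b) $\hat F(k,y):=F(k,y)-w\cdot y$ is nonincreasing in $y$ for each $k$.

This set contains $0$ and is closed under convex combinations and pointwise limits.

**Lemma 4.** *If $F\in\mathcal F$, then $O+F\circ\Phi\in\mathcal F$.*

*Proof.* We have
$$O(z)+F(\Phi z)=w\cdot\mathbf 1+w\cdot y+\hat F(\Phi z).$$
Since $\Phi$ is monotone and fixes $k$, property (b) follows.

Next, $\Phi(z\wedge z')=\Phi z\wedge\Phi z'$, because $r_n(k\wedge k')=r_n(k)\wedge r_n(k')$. Also $\Phi(z\vee z')\ge\Phi z\vee\Phi z'$, with equality in the first coordinate. Applying (b) and then (a) gives
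$$\hat F(\Phi(z\wedge z'))+\hat F(\Phi(z\vee z'))\le\hat F(\Phi z\wedge\Phi z')+\hat F(\Phi z\vee\Phi z')\le\hat F(\Phi z)+\hat F(\Phi z').$$
Affine terms do not affect (a), so the lemma follows. ∎

**Lemma 5.** *Fix $c$, and form $Q$ and $W$ from any $\bar V(\cdot,c)\in\mathcal F$. Let $u$ be allowed at $z=(k,y)$ and $u'$ at $z'=(k',y')$. Suppose that $k<k'$, or that $k=k'$ and $u\preceq u'$. Then $u$ is allowed at $z\wedge z'$, $u'$ is allowed at $z\vee z'$, and*
$$Q(z\wedge z',u)+Q(z\vee z',u')\le Q(z,u)+Q(z',u').\tag{4}$$
*Moreover, $W\in\mathcal F$.*

*Proof.* The points $z\wedge z'$ and $z\vee z'$ have first coordinates $k$ and $k'$. So each action keeps its client, its cost and its success probability.

Whenever $\epsilon,\epsilon'\in\{0,1\}$ satisfy $k+\epsilon\le k'+\epsilon'$, we have
$$(k+\epsilon,y)\wedge(k'+\epsilon',y')=(k+\epsilon,\ y\wedge y'),\qquad(k+\epsilon,y)\vee(k'+\epsilon',y')=(k'+\epsilon',\ y\vee y').\tag{5}$$

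By hypothesis, this condition holds for $\epsilon=1\{u\ne0\}$ and $\epsilon'=1\{u'\ne0\}$. Since $\Lambda$ is closed under $\wedge$ and $\vee$, (5) shows that the two actions are allowed as claimed.

The condition also holds when $\epsilon,\epsilon'$ are the success indicators of $u,u'$, generated from one uniform random variable. Apply (a) to (5) and take expectations to obtain (4).

Given any two points, choose a minimizing action at each, and label the two pairs so that the hypothesis holds. Then (4) gives (a) for $W$.

For (b), let $y\le y'$. An action allowed at $(k,y)$ is allowed at $(k,y')$, where the buffer levels are lower. Using the minimizer for $(k,y)$ at both points gives
$$W(k,y')-W(k,y)\le\beta\,w\cdot(y'-y)\le w\cdot(y'-y).\qquad∎$$

**Theorem 2.** *Let arbitrary clients with $\lambda_{O,n}=0$ share a channel with arbitrary Markov fading. For every service order and every price, a policy of threshold type is Blackwell optimal among the policies that obey that order.*

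*Proof.* By Lemmas 4 and 5, value iteration for (3) stays in $\mathcal F$. Hence $V(\cdot,c)$ and $\bar V(\cdot,c)$ belong to $\mathcal F$.

Fix $c$ and $k$, and let $u^*(y)$ be the weakest minimizer of $Q((k,y),c,\cdot)$. Suppose that $y\le y'$ but $u^*(y')\prec u^*(y)$. Then (4) gives
$$Q((k,y),u^*(y'))+Q((k,y'),u^*(y))\le W(k,y)+W(k,y').$$
So $u^*(y')$ is also a minimizer at $(k,y)$, contrary to the choice of $u^*(y)$.

Thus $u^*$ is nondecreasing in $y$. After playback, $y=r(k)-(l-\mathbf 1)^+$, so the action is nonincreasing in $l$. ∎

We now let the AP choose the client freely. Call $l$ *balanced* if $\max_nl_n-\min_nl_n\le T$. The empty state is balanced.

**Theorem 3.** *Let any number of alike clients with $\lambda_{O,n}=0$ share a channel, with no prescribed order. For every price there is a Blackwell optimal policy with the following properties.*

1. *It transmits only to a client of lowest level. From a balanced state it remains in balanced states, and it can be implemented by round robin, with the turn passing on after each delivery.*
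2. *On balanced states its action $u(l,c)$ is symmetric in $l$, and $l\le l'$ implies $u(l,c)\succeq u(l',c)$.*
3. *For each $c$ and each action $v$ there is an integer $\theta$ such that, on balanced states,*
$$\min_nl_n\le\theta-T\ \Longrightarrow\ u(l,c)\succeq v,\qquad\qquad\min_nl_n>\theta\ \Longrightarrow\ u(l,c)\prec v .$$

*Proof.* Fix $\beta$. By the proof of Theorem 1, the minimum in (1) is attained by idling or by serving a client of lowest level. By symmetry, any such client will do.

Consider the round-robin service order. Call one of its states *aligned* if, with the clients numbered in the order of their coming turns,
$$l_1\le l_2\le\dots\le l_N\le l_1+T .$$
Playback preserves these inequalities. A delivery changes the list $(x_1,\dots,x_N)$ into $(x_2,\dots,x_N,x_1+T)$, which satisfies them too. So the aligned states form a closed set.

In an aligned state, the client whose turn it is has the lowest level. The solution of (1) therefore satisfies the round-robin Bellman equation on this closed set. That equation has a unique solution, so the two problems have the same value there.

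For a balanced $l$, sort its entries in increasing order to obtain an aligned state. Apply the weakest optimal round-robin action for that state to a client of lowest level. This attains the minimum in (1). In unbalanced states use the action from the proof of Theorem 1. The resulting policy is optimal and has property 1. Sorting preserves the coordinatewise order, so the proof of Theorem 2 gives property 2.

For property 3, let $\theta$ be the largest $s\in\{0,\dots,B\}$ with $u(s\mathbf 1,c)\succeq v$, or $-1$ if there is none. If $\min_nl_n\le\theta-T$, then $l\le\theta\mathbf 1$, so $u(l,c)\succeq v$. If $s=\min_nl_n>\theta$, then $u(l,c)\preceq u(s\mathbf 1,c)\prec v$. ∎

Thus, however many clients there are, the buffers of the other clients affect the action only when the served client is within one packet of a threshold.

## VII. Solution of Primal MDP

For each group, let $\Theta_g$ be the finite set of deterministic stationary policies with the structure of Theorem 1, 2 or 3, using any one of these theorems that applies to the group. A prescribed service order, if present, is a constraint of the Primal MDP.

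**Theorem 4.** *Let $\lambda_{O,n}=0$. There are a price $\lambda^\star\ge0$ and an optimal policy for the Primal MDP under which each group $g$ runs a policy in $\Theta_g$ that is average optimal at $\lambda^\star$. At most one group randomizes, by choosing between two such policies at time $0$.*

*Proof.* Let $J_g(\pi)$ and $\mathcal E_g(\pi)$ be the limiting average cost and power of $\pi\in\Theta_g$. Over probability vectors $\mu_g$ on $\Theta_g$, consider the linear program
$$\min\ \sum_{g,\pi}\mu_g(\pi)J_g(\pi)\qquad\text{subject to}\qquad\sum_{g,\pi}\mu_g(\pi)\mathcal E_g(\pi)\le\bar E .$$
It is feasible, because $\Theta_g$ contains the policy that always idles.

By Theorems 1–3, $\min_{\pi\in\Theta_g}[J_g(\pi)+\lambda\mathcal E_g(\pi)]=\Gamma_g(\lambda)$ for every $\lambda\ge0$. Linear programming duality then shows that the value of the program is $D(\lambda^\star)$ for some $\lambda^\star\ge0$. By Lemma 1, drawing each group's policy from an optimal $\mu_g$ solves the Primal MDP. By complementary slackness, every policy that can be drawn is optimal at $\lambda^\star$.

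With $G$ groups, a basic optimal solution has at most $G+1$ positive entries. Every group has at least one, which proves the last claim. ∎

### A. Obtaining a policy in polynomial time

The state space of a shared channel grows exponentially with the number of clients. One extra packet of buffer removes this growth.

Suppose that every group shares a channel, with no prescribed order, and divide each group into *classes* of alike clients. The *pooled problem* replaces a class of $N$ clients with parameters $T,B,w$ by a counter $X\in\{0,\dots,NB\}$, where
$$X(0)=0,\qquad X(t+1)=(X(t)-N)^++T\epsilon(t).$$
A transmission to the class is allowed if $(X-N)^++T\le NB$. The outage cost of the class is $w(N-X)^+$ per slot. All other data are unchanged.

**Theorem 5.** *Let $\lambda_{O,n}=0$. Suppose that every group shares a channel, has no prescribed order and has at most $K$ classes. Let $J^\star$ be the optimal cost of the Primal MDP with buffers $B_n$.*

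*With buffers $B_n+T_n-1$, there is a policy that meets the power constraint, costs at most $J^\star$ and serves each class by round robin. Apart from one initial coin toss, it chooses classes and actions from the counters and fading states alone. In a group with one class, the action is nonincreasing in the counter.*

*For fixed $K$ and rational data, this policy is computable in time polynomial in the number of clients, $\max_nB_n$ and the input length.*

*Proof.* Suppose a class receives $d(t)$ packets before slot $t$. Counting the video played gives
$$\sum_{s<t}\sum_n1\{l_n(s)=0\}=Nt-Td(t)+\sum_nl_n(t),\qquad\sum_{s<t}(N-X(s))^+=Nt-Td(t)+X(t).$$
The last terms are bounded. So a real system and a pooled system that make the same transmissions, with the same outcomes, have the same average cost and power.

*The pooled optimum is at most $J^\star$.* Run the counters alongside any policy for buffers $B_n$. If $X\le\sum_nl_n$, then $(X-N)^+\le\sum_nx_n$. By induction, both inequalities hold at all times. When some member of the class has room, $\sum_nx_n+T\le NB$. Every transmission of the policy is thus allowed in the pooled problem.

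*Every pooled policy can be run with the larger buffers.* Hand the packets of each class to its members in turn. Consider a transmission to client $n$ in slot $t$, and calculate as though it succeeds.

Let $t_0\le t$ be the last slot in which $n$ receives a packet while $x_n(t_0)=0$. Let $j$ be the number of packets it receives in slots $t_0,\dots,t$. It plays in each of the slots $t_0+1,\dots,t$, so
$$l_n(t+1)=jT-(t-t_0).$$
The class receives $(j-1)N+1$ packets in slots $t_0,\dots,t$, and the counter loses at most $N$ per slot. Hence
$$NB\ \ge\ X(t+1)\ \ge\ \big((j-1)N+1\big)T-N(t-t_0)\ =\ N\,l_n(t+1)-(N-1)T .$$
Therefore $l_n(t+1)<B+T$, so the client has room in a buffer of size $B+T-1$.

*Monotonicity.* A pooled group with one class is the model of Section VI with one client, $r(k)=Tk$, buffer $NB$ and playback $\tilde y=\min\{y+N,r(k)\}$. Its outage cost is $w(y+N-\tilde y)$. The proof of Lemma 4 holds with $N$ in place of the playback step $1$, and Lemma 5 does not involve playback. As in Theorem 2, the weakest optimal action is nonincreasing in $X$.

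*Computation.* For fixed $K$, a pooled group has polynomially many states. For a finite MDP with rational data, [16] gives an explicit discount factor of polynomial bit length at which every discount optimal policy is Blackwell optimal. At any rational price, we can therefore find an average optimal policy for each pooled group by linear programming. When the group has one class, we take the weakest optimal action.

The average costs and powers of deterministic stationary policies are rationals of polynomial length. So are the breakpoints of the pooled dual function $D$, among which we count $0$.

If the policies found at price $0$ meet the budget, they are optimal. Otherwise, note that beyond the last breakpoint optimal policies use no power. Polynomially many bisection steps then give prices $\lambda^-<\lambda^+$ such that:

- the policies found at $\lambda^-$ exceed the budget;
- the policies found at $\lambda^+$ meet it;
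- the interval $[\lambda^-,\lambda^+]$ contains exactly one breakpoint $\lambda^\star$.

Both families of policies are optimal at $\lambda^\star$. Switch the groups from the first family to the second one at a time, and randomize in one group so that the power equals $\bar E$. The resulting cost is $D(\lambda^\star)$, which is the pooled optimum by the argument of Lemma 1. ∎

## VIII. Outage Periods

We now allow $\lambda_{O,n}>0$. For a lone client on a memoryless channel, this penalty acts only as a change in the outage weight.

**Corollary 1.** *Let a group consist of one client with constant or i.i.d. fading, and let $\lambda_O\ge0$. At every price, some Blackwell optimal policy is of threshold type on the levels $l\ge1$.*

*Proof.* Let $v(l)$ be the optimal discounted cost, averaged over the fading state. Put $f(l)=v(l)$ for $l\ge1$ and $f(0)=v(0)+\lambda_O/\beta$. For $l\ge1$ the Bellman equation reads
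$$f(l)=\mathbb E_c\min_u\Big\{C(u,c)+\beta P(u,c)f(l-1+T)+\beta\big(1-P(u,c)\big)f(l-1)\Big\}.$$

Set $w'=f(0)-f(1)$. Levels $0$ and $1$ have the same transitions, so $v(1)\le v(0)-w+\lambda_O$, and hence $w'\ge w>0$. For the same reason, $f$ solves the averaged Bellman equation of the problem with outage weight $w'$ and no period penalty, including at $l=0$.

Thus $f$ is the averaged value of that problem, and the two problems have the same minimizers at all $l\ge1$. By the proof of Theorem 2, the weakest minimizer is nonincreasing in $l$. ∎

Take a constant channel, and choose $\preceq$ so that higher power and lower quality count as stronger. Corollary 1 is then the threshold statement of [1, Theorem 1]. The proof of Theorem 4 also applies unchanged when some groups are of the kind in Corollary 1, since it needs only that $\Theta_g$ contain the idle policy and an optimal policy for each price.

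Under contention, the assumption $\lambda_O=0$ cannot be dropped from Theorems 1 and 3.

**Proposition 1.** *For every $\lambda_O>0$ there are two alike clients, with $w=1$ and a shared constant channel, for which every average optimal stationary policy recurrently serves a client at level $2$ while the other is at level $1$.*

*Proof.* Choose an integer $T\ge3$ with $T>\lambda_O$, and let $B=2T$. A client then has room exactly when $l\le T+1$. There is one non-idle action, which is free and succeeds with probability $p$.

Up to bounded terms, the number of outage slots before time $t$ is $2t$ minus $T$ times the number of deliveries. Likewise, the number of outage periods is the number of deliveries to clients at level $0$. The average cost is therefore $2-pT+p\bar\gamma$, where $\bar\gamma$ is the average of
$$\gamma=\begin{cases}0&\text{when serving a client at a positive level},\\ \lambda_O&\text{when serving a client at level }0,\\ T&\text{when idling}.\end{cases}$$

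Consider the MDP with cost $\gamma$, for $0\le p<1$. Any $B$ slots without a delivery lead to $(0,0)$. So the average cost optimality equation has a unique relative value function $h_p$ with $h_p(0,0)=0$, and $h_p$ stays bounded as $p\to0$. Every limit point solves the equation for $p=0$, so $h_p\to h_0$.

At $p=0$ the buffers simply drain and the average cost is $\lambda_O$. Hence $h_0(l)=-\lambda_O\max(l_1,l_2)$ whenever both levels are at most $T+1$.

For small $p>0$, every minimizer in the optimality equation also minimizes $\gamma$. At $(1,2)$ both transmissions have $\gamma=0$. A delivery to the first client leads to $(T,1)$, and a delivery to the second leads to $(0,T+1)$. Since $h_0(0,T+1)<h_0(T,1)$, serving the second client is the unique minimizer for small $p>0$.

An average optimal stationary policy uses minimizers on its recurrent class, which consists of the states reachable from $(0,0)$. Up to relabeling the clients, it follows the path
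$$(0,0)\to(0,T)\to(0,2T-1)\to\dots\to(0,T+2)\to(T,T+1)\to\dots\to(1,2)$$
with positive probability, where the dots stand for zero or more failures. So $(1,2)$ is recurrent. ∎

The policies of Theorem 4 remain nearly optimal if clients may pause playback and have some extra buffer. A paused slot counts as an outage, and each run of outage slots counts as one period.

**Proposition 2.** *Let $\rho=\max_n\lambda_{O,n}/w_n$, and let $R\ge1$ be an integer. Suppose that clients may pause and have buffers $B_n+R-1$. Then the policy of Theorem 4 can be run within the power budget at a cost, including outage periods, of at most $1+\rho/R$ times the optimum for buffers $B_n$. This holds whether or not that optimum may use pauses.*

*Proof.* Let $J^\star$ be the optimum for buffers $B_n$, with no pauses and no period penalty. Given the same deliveries, a client that never pauses has always played at least as much as one that does. It therefore has no more outage slots and at least as much room. So $J^\star$ is a lower bound on the optimum in the statement.

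Run the policy of Theorem 4 on simulated clients that never pause. Let $s(t)$ and $d(t)$ be the numbers of outage slots, through slot $t$, of a simulated client and of the corresponding real client. The real client pauses in slot $t$ exactly when $d(t-1)<R\lceil s(t)/R\rceil$. By induction,
$$s(t)\le d(t)\le R\lceil s(t)/R\rceil\le s(t)+R-1 .$$
So the real client has video whenever it plays, and its level exceeds the simulated level by at most $R-1$.

A new pause begins only when $\lceil s(t)/R\rceil$ increases. The outage costs of client $n$ through slot $t$ are thus at most $(w_n+\lambda_{O,n}/R)\,s(t)+O(1)$. Power and quality penalties are unchanged, so the average cost is at most $(1+\rho/R)J^\star$. ∎

## IX. Concluding Remarks

When the cost counts outage time and quality loss, threshold policies remain optimal although the problem no longer separates across clients. They are optimal for any number of identical clients that share a fading channel and start from empty buffers, and for arbitrary clients under a prescribed service order. A penalty on outage periods preserves the structure for a lone client on a memoryless channel, but can reverse the scheduling priority as soon as two clients contend.

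We have not determined the optimal scheduling rule between unlike clients, or whether monotonicity in all buffer levels extends to groups with several channels.
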